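# The Tightest Convex Upper-Bounds for Normalized Multilabel Losses with Missing Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely a well-posed training objective can follow a recall-consistent multilabel loss when each relevant label is observed only with a known probability, its propensity. Unbiased estimates of these losses can be unbounded below, and the usual remedy is a convex upper-bound. For propensities $p_{(1)}\le\dots\le p_{(l)}$, let $\Lambda=\max_K K\prod_{j<K}(1-p_{(j)})$. For cross-entropy and hinge-type losses, we show that every lower-bounded objective whose mean dominates the clean risk overestimates it by a factor of at least $\Lambda$ in the worst case, whatever the sample size. An explicit convex loss achieves $\Lambda+0.31$ for every propensity vector. It covers the normalized one-vs-all reduction, for which a convex upper-bound was an open problem. The optimal factor is one exactly when all propensities are at least $1/2$. When the smallest propensity $p$ tends to zero, its worst-case value is asymptotically $1/(ep)$, and we determine its second-order term. Allowing negative weights of size $B/p$ only lowers it to about $1/(2p\ln B)$.

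## 1 Introduction

In extreme multilabel classification, an instance carries a few labels out of a very large vocabulary, and annotators overlook many of them. The standard model, due to Jain et al. (2016), lets a relevant label $j$ be recorded with a known propensity $p_j$. Losses that are sums over labels can then be corrected one label at a time.

Training for recall is harder. The reductions that Menon et al. (2019) proved consistent for recall divide each label by the number of relevant labels, which is not observed. Schultheis and Babbar (2021) derived the unbiased estimates of these *normalized* reductions, as sums over all subsets of the observed labels. The estimates can give labels large negative weights, so that the training objective has no lower bound. For the pick-all-labels version (PAL-N), they obtained a convex upper-bound from Jensen's inequality. They left the one-vs-all version (OvA-N) open.

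An upper-bound is useful only if it stays close to the loss that it replaces. This suggests a question which, to our knowledge, has not been asked: *given the propensities, by what factor must a lower-bounded objective overestimate a normalized loss?* We call this factor the distortion. Our contributions are as follows.

1. If all propensities are at least $1/2$, both normalized reductions have unbiased estimates that are convex, non-negative and computable in quadratic time (Theorem 4). The threshold is exact.
2. For every propensity vector, we determine the optimal distortion up to an additive $1-\ln 2<0.31$, using an explicit convex loss (Theorem 7). The lower bound applies to arbitrary functions of the whole sample (Theorem 6). The same quantity governs the fraction of the optimal recall that non-negative reweighting can guarantee (Theorem 8).
3. As a function of the smallest propensity, we find the exact distortion on an interval below $1/2$ (Corollary 10), its second-order asymptotics (Theorem 11), and the sharp trade-off with the size of negative weights (Theorem 12).

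## 2 Notation and Setting

There are $l\ge2$ labels, and we identify label vectors with subsets of $[l]=\{1,\dots,l\}$. An instance has features $X$, true labels $Y^*$ and observed labels $Y$. We assume $Y^*\neq\emptyset$, since recall and the normalized losses are undefined otherwise. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

**Definition 1 (Masking Model).** The observed labels are $Y=\{j\in Y^*:M_j=1\}$. The masks $M_j$ are Bernoulli variables with known means $p_j\in(0,1]$, independent of each other and of $(X,Y^*)$.

We write $\mathbb E_A$ for the expectation given $Y^*=A$, and $p_{\min}=p_{(1)}\le\dots\le p_{(l)}$ for the sorted propensities.

**Definition 2 (Normalized Loss).** Let $g_1,\dots,g_l$ be non-negative convex functions of a prediction $\hat{\mathbf y}\in\mathbb R^l$. The associated normalized loss is
$$f^*(A,\hat{\mathbf y})=\sum_{i=1}^l T_i^*(A)\,g_i(\hat{\mathbf y}),\qquad T_i^*(A)=\frac{\mathbb 1\{i\in A\}}{|A|}.$$

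For PAL-N, $g_i$ is a multiclass loss with target $i$. For OvA-N with a binary loss $g_{\rm BC}$, the usual expression is $\sum_i \big[T_i^*g_{\rm BC}(1,\hat y_i)+(1-T_i^*)g_{\rm BC}(0,\hat y_i)\big]$. Here $T_i^*$ occurs with both signs, so an upper bound on $T_i^*$ does not bound the loss. However, $1-T_i^*=\sum_{j\ne i}T_j^*$. Thus OvA-N also fits Definition 2, with
$$g_i(\hat{\mathbf y})=g_{\rm BC}(1,\hat y_i)+\sum_{j\ne i}g_{\rm BC}(0,\hat y_j).\tag{1}$$

**Definition 3 (Weights and Distortion).** *Weights* are real functions $w_1,\dots,w_l$ of the observed set $y$, with $w_i(y)=0$ for $i\notin y$. They have *distortion at most $C$* if
$$T_i^*(A)\le\mathbb E_A[w_i(Y)]\le C\,T_i^*(A)\qquad\text{for all $i$ and all }A\ne\emptyset.\tag{2}$$
We denote by $\kappa(\mathbf p)$ the smallest distortion of non-negative weights.

Non-negative weights satisfying (2) give a loss $f(y,\hat{\mathbf y})=\sum_iw_i(y)g_i(\hat{\mathbf y})$ that is convex and non-negative. For every classifier and data distribution, its risk on observed labels lies between the clean risk and $C$ times the clean risk.

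## 3 Unbiased Estimation for Normalized Reductions

We begin with distortion one. For $i\in y$, define
$$T_i(y)=\frac1{p_i}\int_0^1\prod_{j\in y\setminus\{i\}}\Big(1-\frac t{p_j}\Big)\,dt.\tag{3}$$
Expanding the product over $y$ once and dividing out one factor at a time gives all these weights in $O(|y|^2)$ arithmetic operations.

**Theorem 4 (Sign of the Unbiased Weights).** The weights (3) satisfy $\mathbb E_A[T_i(Y)]=T_i^*(A)$. If $p_{\min}\ge1/2$, then $T_i(y)\ge0$ and $\sum_iT_i(y)\le1/p_{\min}$ for all $y$. In particular, $\kappa(\mathbf p)=1$ in this case.

*Proof.* For $i\in A$, independence of the masks gives
$$\mathbb E_A[T_i(Y)]=\int_0^1\mathbb E\Big[\frac{M_i}{p_i}\Big]\prod_{j\in A\setminus\{i\}}\mathbb E\Big[1-\frac{tM_j}{p_j}\Big]dt=\int_0^1(1-t)^{|A|-1}dt=\frac1{|A|}.$$
For $i\notin A$, both sides vanish.

Now let $p_{\min}\ge1/2$, and let $h$ be the integrand in (3). For $0\le t\le 1/2$ we have $|p_j-(1-t)|\le p_j-t$, and hence $|h(1-t)|\le h(t)$. Therefore $\int_0^1h=\int_0^{1/2}\big(h(t)+h(1-t)\big)dt\ge0$.

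Finally, the product rule gives
$$\sum_{i}T_i(y)=-\int_0^1\frac{d}{dt}\prod_{j\in y}\Big(1-\frac t{p_j}\Big)dt=1-\prod_{j\in y}\Big(1-\frac1{p_j}\Big).\tag{4}$$
Each factor on the right has modulus at most $1/p_{\min}-1\le1$, which gives the stated bound. ∎

By the uniqueness theorem of Schultheis and Babbar (2021), formula (3) equals their sum over subsets. Their OvA-N estimate multiplies $g_{\rm BC}(0,\hat y_i)$ by $1-T_i$, which is negative at $y=\{i\}$ whenever $p_i<1$. Using (1), we multiply it by $\sum_{j\ne i}T_j$ instead. The difference is the product in (4), whose mean is zero for every non-empty $A$. The two estimates therefore differ only in the loss that they implicitly assign to $Y^*=\emptyset$.

Non-negative weights can also serve as probabilities, which removes the noise altogether.

**Corollary 5 (Clean Single-Label Data).** Let $p_{\min}\ge1/2$. Assign to an instance the single label $i$ with probability $p_{\min}T_i(Y)$, and discard it with the remaining probability. Then the instance is kept with probability $p_{\min}$, independently of $(X,Y^*)$. Given that it is kept, its label is uniform on $Y^*$.

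*Proof.* The probabilities are valid by Theorem 4. Given $X$ and $Y^*=A$, each $i\in A$ is assigned with probability $p_{\min}/|A|$. ∎

Any multiclass learner can thus be run on an exact clean sample of the pick-one-label reduction, while keeping at least half of the data on average.

## 4 Upper-Bounds

### 4.1 Reweighting is Optimal

An objective need not be a reweighting, or even an average over instances. For example, one could clip an unbiased empirical risk at zero, as Kiryo et al. (2017) do in positive-unlabeled learning. We first show that such freedom does not help, provided that each $g_i$ can dominate the others:

> **(U)** For every $i$, there are predictions $\hat{\mathbf y}_r$ with $g_i(\hat{\mathbf y}_r)\to\infty$ and $g_j(\hat{\mathbf y}_r)/g_i(\hat{\mathbf y}_r)\to0$ for all $j\ne i$.

This holds for softmax cross-entropy, and for (1) with the logistic, hinge and squared hinge losses. In each case, give label $i$ the score $-r$ and all other labels the score $0$. For the lower bound it suffices to consider instances that all receive the same prediction.

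**Theorem 6 (Arbitrary Objectives).** Assume (U), and let $n\ge1$. Let $\hat R(y^1,\dots,y^n;\hat{\mathbf y})$ be any function that is bounded below. Suppose there are constants $b$ and $C$ such that
$$\mathbb E[f^*(Y^*,\hat{\mathbf y})]-b\le\mathbb E[\hat R(Y^1,\dots,Y^n;\hat{\mathbf y})]\le C\,\mathbb E[f^*(Y^*,\hat{\mathbf y})]+b$$
for all $\hat{\mathbf y}$ and all distributions of $Y^*$, where $Y^1,\dots,Y^n$ are independent copies of $Y$. Then $C\ge\kappa(\mathbf p)$.

*Proof.* Fix $i$ and put $G_r=\hat R(\,\cdot\,;\hat{\mathbf y}_r)/g_i(\hat{\mathbf y}_r)$. Then $G_r\ge-o(1)$. When $Y^*$ is uniform on the non-empty sets, the means of $G_r$ are bounded and every sample that can occur has positive probability. There are finitely many such samples, so a subsequence of $G_r$ converges on them to some $G\ge0$. Set $G=0$ on all other samples. For every distribution of $Y^*$,
$$\mathbb E[T_i^*(Y^*)]\le\mathbb E[G]\le C\,\mathbb E[T_i^*(Y^*)].\tag{5}$$

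Fix $j\ne i$, and let $Z^1,\dots,Z^n$ be independent observations of the true set $\{j\}$. By (5), $\mathbb E[G(Z^1,\dots,Z^n)]=0$. Define
$$w_i(y)=\sum_{s=1}^n\mathbb E\big[G(Z^1,\dots,Z^{s-1},y,Z^{s+1},\dots,Z^n)\big]\ge0 .$$
Let $Y^*$ equal $A$ with probability $\varepsilon$ and $\{j\}$ otherwise. Then $\mathbb E[G]=\varepsilon\,\mathbb E_A[w_i(Y)]+O(\varepsilon^2)$. Dividing (5) by $\varepsilon$ and letting $\varepsilon\to0$ gives (2). In particular, $C\ge1$.

It remains to check that $w_i(y)=0$ for $i\notin y$. For $y\ne\emptyset$, use (2) with $A=y$. For $y=\emptyset$, use $A=\{k\}$ with $k\ne i$ and $p_k<1$. If there is no such $k$, replace $w_i$ by the unbiased weight $\mathbb 1\{i\in y\}/(p_i|y|)$. ∎

### 4.2 The Optimal Distortion

To obtain non-negative weights for all propensities, we stop the integral (3) at the first zero of its integrand. For $i\in y$, the *truncated weights* are
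$$U_i(y)=\frac1{p_i}\int_0^1\prod_{j\in y\setminus\{i\}}\Big(1-\frac t{p_j}\Big)_+dt.\tag{6}$$
They can again be computed in $O(|y|^2)$ operations. Bernoulli's inequality gives $(1-t/p_j)_+\le(1-t)^{1/p_j}$, so
$$U_i(y)\le\frac{1/p_i}{1+\sum_{j\in y\setminus\{i\}}1/p_j}\le\frac1{p_{\min}|y|}.$$
The middle expression is the Jensen weight of Schultheis and Babbar (2021). The truncated weights therefore never exceed theirs, and they sum to at most $1/p_{\min}$.

**Theorem 7 (Optimal Distortion).** For any propensity vector $\mathbf p$, let
$$\Lambda(\mathbf p)=\max_{1\le K\le l}\;K\prod_{j=1}^{K-1}\big(1-p_{(j)}\big).$$
The weights (6) have distortion at most $\Lambda(\mathbf p)+1-\ln2$, and
$$\Lambda(\mathbf p)\le\kappa(\mathbf p)\le\Lambda(\mathbf p)+1-\ln2 .$$

*Proof.* Let non-negative weights satisfy (2). Let $S$ consist of the $K-1$ labels of smallest propensity, take $i\notin S$, and put $A=S\cup\{i\}$. Applying (2) to $\{i\}$ gives $p_iw_i(\{i\})\ge1$. Keeping only the event $Y=\{i\}$, we get
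$$\frac CK\ge\mathbb E_A[w_i(Y)]\ge p_iw_i(\{i\})\prod_{j\in S}(1-p_j)\ge\prod_{j\in S}(1-p_j).$$
This proves the lower bound.

For the truncated weights and any $A\ni i$, independence and the substitution $u=1-t$ give
$$\mathbb E_A[U_i(Y)]=\int_0^1\prod_{j\in A\setminus\{i\}}\max(u,1-p_j)\,du\ \ge\ \frac1{|A|}.\tag{7}$$
The upper estimate for this integral compares all propensities with a single pivotal one. It is given in Appendix A.1. ∎

Since $\Lambda(\mathbf p)\ge2(1-p_{\min})$, the threshold in Theorem 4 is exact. Under (U), a single propensity below $1/2$ rules out every unbiased lower-bounded objective.

**Equal propensities.** Define
$$\lambda(p)=\max_{K\ge1}K(1-p)^{K-1}.$$
If all propensities equal $p$ and $l\ge1/p$, then $\Lambda(\mathbf p)=\lambda(p)$. This is at least $1/(ep)$ (see Lemma 13), and asymptotically equal to it as $p\to0$. The uncorrected loss, multiplied by $1/p$, has distortion $(1-(1-p)^l)/p$. Hence, for equal propensities, no lower-bounded correction improves on ignoring the noise by more than a factor of $e$.

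**Other normalizations.** Suppose $1/|A|$ is replaced by $\phi(|A|)$, where $\phi(K)=\int_{[0,1]}(1-t)^{K-1}d\mu(t)>0$ for a probability measure $\mu$. An example is the normalizer $(k+1)/(k+K)$ of $F_1$ at $k$. For equal propensities, integrating (6) against $\mu$ gives a mean between $\phi(K)$ and $\phi(K)+(1-p)^{K-1}$. The lower-bound argument is unchanged. The optimal distortion thus lies between $\max_{K\le l}(1-p)^{K-1}/\phi(K)$ and this number plus one.

### 4.3 Consequences for Recall

Let $s_i(x)=\mathbb E[w_i(Y)\mid X=x]$. With softmax or one-vs-all cross-entropy, minimizing the weighted conditional risk drives the predicted probabilities to $s_i/\sum_js_j$. We therefore define the *induced classifier* to predict the $k$ labels with the largest $s_i(x)$, breaking ties in a fixed order.

**Theorem 8 (Recall Guarantee).**

1. If the weights have distortion at most $C$, the induced classifier attains at least $1/C$ times the optimal recall@$k$, for every $k$ and every distribution.
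2. If $l\ge1+1/p_{\min}$, no non-negative weights guarantee a fraction larger than $1/\Lambda(\mathbf p)$ of the optimal recall@1. This holds whether or not they satisfy (2).

*Proof.* Put $t_i(x)=\mathbb E[T_i^*(Y^*)\mid X=x]$. The conditional recall of a predicted set is the sum of $t_i$ over that set. Let $I$ be the induced set and $I^*$ an optimal one. Since $t_i\le s_i\le Ct_i$,
$$C\sum_{i\in I}t_i\ge\sum_{i\in I}s_i\ge\sum_{i\in I^*}s_i\ge\sum_{i\in I^*}t_i .$$

For the second claim, let $K$ attain $\Lambda(\mathbf p)$. Comparing with $K-1$ when $K\ge2$ shows that $K\le1/p_{\min}\le l-1$. Take $S$ as in the proof of Theorem 7, and put $Q=\prod_{j\in S}(1-p_j)$. Write $a_i=p_iw_i(\{i\})$, and choose distinct $i,j\notin S$ with $a_i\ge a_j$.

If $a_i=0$, the deterministic label sets $\{i\}$ and $\{j\}$ both give all scores zero, so one of them has recall zero.

Otherwise let $X$ be constant. Let $Y^*=\{j\}$ with probability $\theta$ and $Y^*=S\cup\{i\}$ with probability $1-\theta$, where $\theta<(1-\theta)Q$. Then $s_i\ge(1-\theta)Qa_i>\theta a_j=s_j$. The classifier does not predict $j$, so its recall is at most $(1-\theta)/K$, whereas predicting $j$ gives $\theta$. As $\theta/(1-\theta)$ increases to $Q$, the ratio of these two values tends to $1/(KQ)=1/\Lambda(\mathbf p)$. ∎

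## 5 Dependence on the Smallest Propensity

Two questions remain: is $\Lambda$ the exact optimum, and how much is gained by tolerating some negative weight? We treat both in the worst case over propensities bounded below by $p$.

Call $C$ *feasible for $(p,B)$* if, for every $l$ and every $\mathbf p$ with $p_{\min}\ge p$, there are weights of distortion at most $C$ with
$$\sum_i\mathbb E_A[w_i(Y)_-]\le B/p\qquad\text{for all }A.$$
The unit $1/p$ is the weight that a single observed label of propensity $p$ already needs. Let $\bar\kappa_B(p)$ be the infimum of the feasible values. In particular, $\bar\kappa_0(p)$ is the supremum of $\kappa(\mathbf p)$ over these vectors.

From now on, $q=1-p$ and $N_K\sim\mathrm{Bin}(K,p)$. For a sequence $W$, we write $F_W(K)=\mathbb E[W(N_K)]$.

**Lemma 9 (Reduction to Counts).** $C$ is feasible for $(p,B)$ if and only if there is a sequence $W$ with
$$W(0)=0,\qquad 1\le F_W(K)\le C,\qquad \mathbb E[W(N_K)_-]\le B/p\qquad\text{for all }K\ge1.\tag{8}$$

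*Proof.* Given $W$, form $Z$ by keeping each $j\in Y$ independently with probability $p/p_j$. Put
$$w_i(y)=\mathbb E\big[\mathbb 1\{i\in Z\}\,W(|Z|)/|Z|\ \big|\ Y=y\big],$$
where the term for $Z=\emptyset$ is zero. Given $Y^*=A$, each label of $A$ lies in $Z$ independently with probability $p$. By symmetry, $\mathbb E_A[w_i(Y)]=T_i^*(A)F_W(|A|)$. Jensen's inequality bounds the negative parts.

Conversely, take suitable weights for $l$ labels of propensity $p$. Let $W_l(m)$ be the average of $\sum_iw_i(y)$ over the sets $y$ of size $m$. Averaging over the sets $A$ of size $K$ gives (8) for $K\le l$. In particular, $|W_l(m)|\le p^{-m}(C+2B/p)$, so a subsequence converges pointwise as $l\to\infty$. Each condition in (8) involves finitely many entries and passes to the limit. ∎

### 5.1 Non-Negative Weights

**Corollary 10 (Exact Values).** If $\sqrt2-1\le p_{\min}<1/2$, then $\kappa(\mathbf p)=\Lambda(\mathbf p)=2(1-p_{\min})$.

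*Proof.* Put $p=p_{\min}$ and $\delta=1-2p$. Let $W(1)=1/p$, let $W(m)=2$ for odd $m\ge3$, and let $W(m)=0$ for even $m$. Since $N_K$ is odd with probability $(1-\delta^K)/2$,
$$F_W(K)=1+\delta\,\big(Kq^{K-1}-\delta^{K-1}\big).$$
The bracket is non-negative because $q\ge\delta$. For $K=1,2,3$ it equals $0$, $1$ and $2-2p-p^2\le1$. For $K\ge4$ it is at most $4q^3<1$. Hence $1\le F_W\le1+\delta=2q$. Lemma 9 and Theorem 7 complete the proof. ∎

It is tempting to conjecture that $\kappa=\Lambda$ always holds. This is false, although the worst-case values $\bar\kappa_0(p)$ and $\lambda(p)$ differ by less than any power of $p$.

**Theorem 11 (Second-Order Term).** As $p\to0$,
$$\bar\kappa_0(p)=\lambda(p)+p^{(e+o(1))\ln\ln(1/p)}.$$

The construction uses only counts that equal one or exceed about $e\ln(1/p)$. The lower bound shows that this gap cannot be made substantially wider. See Appendix A.2.

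### 5.2 Negative Weights

**Theorem 12 (Trade-Off with Negative Weights).** If $B\to\infty$ and $p\ln B\to0$, then
$$\bar\kappa_B(p)=\frac{1+o(1)}{2p\ln B}.$$
The upper bound is attained by sequences with $|W(m)|\le B/p$ for all $m$.

In this range, halving the distortion requires squaring $B$. The lower bound turns $W$ into an entire function and applies Bernstein's inequality. The matching weights imitate its extremal function, the cosine, by means of Hermite polynomials. See Appendix A.3.

## 6 Related Work

**Missing labels.** Jain et al. (2016) introduced propensity-scored losses, and Qaraei et al. (2021) gave convex surrogates in the decomposable case. The closest work is Schultheis and Babbar (2021), from which we take the setting, the unbiased estimates and the idea of upper-bounding the normalized labels. It does not analyse the tightness of its bound. Schultheis et al. (2022) examine the assumptions of the propensity model critically, including the independence on which we rely. The integral behind (3) is the device that Owen (1972) used to express Shapley values through multilinear extensions.

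**Well-posed corrected losses.** Natarajan et al. (2017) and van Rooyen and Williamson (2018) construct unbiased losses under label corruption and give conditions under which they remain convex. Kiryo et al. (2017) restore a lower bound by clipping, and Yoshida et al. (2021) do so by modifying the proper loss. Theorem 6 limits how closely any such repair can follow a given normalized loss.

**Estimation from subsampled counts.** Problem (8) amounts to estimating $\mathbb 1\{K\ge1\}$ from $N_K$, which underlies the estimation of the number of distinct elements. For that task, Charikar et al. (2000) upweight singletons and show that the best ratio error has order $p^{-1/2}$. This corresponds to distortion of order $1/p$. Cohen and Kaplan (2011) show that the OR of two subsampled bits has no non-negative unbiased estimate when $p_1+p_2<1$ and the sampling seeds are unknown. Theorems 7 and 11 go beyond the order of magnitude and the existence question, and Theorem 7 handles every vector of unequal propensities.

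**Signed estimators.** For additive error, a transition at $p=1/2$ is known from lossy population recovery and distinct elements (Polyanskiy et al., 2017; Polyanskiy and Wu, 2019). Our use of the three-lines theorem follows that work. Logarithmic gains from alternating coefficients are familiar from Orlitsky et al. (2016) and Wu and Yang (2019). Theorem 12 gives the leading constant of this gain for multiplicative bias.

## 7 Summary and Discussion

We have determined how tight a lower-bounded surrogate for the normalized reductions can be when labels are missing. The results apply to both PAL-N and OvA-N and are collected below.

| Setting | Optimal distortion |
|---|---|
| $p_{\min}\ge1/2$ | $1$ |
| $\sqrt2-1\le p_{\min}<1/2$ | $2(1-p_{\min})$ |
| any $\mathbf p$ | between $\Lambda(\mathbf p)$ and $\Lambda(\mathbf p)+0.31$ |
| worst case over $p_{\min}\ge p$, as $p\to0$ | $\lambda(p)+p^{(e+o(1))\ln\ln(1/p)}\sim1/(ep)$ |
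| the same with negative weight $B/p$, $1\ll\ln B\ll1/p$ | $\sim1/(2p\ln B)$ |

They suggest using the weights (3) when no propensity is below $1/2$, and the weights (6) otherwise.

Our guarantees concern the worst case and assume known propensities. We have not tested the losses experimentally. Condition (U) matters as well. It fails for OvA-N with the squared error, which has a convex and lower-bounded unbiased estimate for all propensities. That estimate still contains the signed weights (3), so the difficulty reappears as variance. Finally, for general propensity vectors we know $\kappa(\mathbf p)$ only up to the additive constant in Theorem 7.

## Appendix A. Theorems and Proofs

### A.1 Distortion of the Truncated Weights

**Lemma 13.** Let $0<\rho\le1/2$. If $m$ is an integer with $\frac1{m+1}\le\rho\le\frac1m$, then $\lambda(\rho)=m(1-\rho)^{m-1}$. Moreover,
$$\rho(2-\rho)\,\lambda(\rho)\ge 2/e,\qquad\text{and}\qquad \frac1{e\rho}\le\lambda(\rho)\le\frac1\rho .$$

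*Proof.* The ratio of consecutive terms of $K(1-\rho)^{K-1}$ is $(K+1)(1-\rho)/K$. It is at least one for $K<m$ and at most one for $K\ge m$. This gives the first claim.

Since $\rho\le1/2$, we may take $m\ge2$. The function $\rho(2-\rho)m(1-\rho)^{m-1}$ is log-concave, so its minimum over $[\frac1{m+1},\frac1m]$ is at an endpoint. At either endpoint it equals $(2-\rho)(1-\rho)^{1/\rho-1}$, and
$$\ln\Big(\frac e2(2-\rho)(1-\rho)^{1/\rho-1}\Big)=\sum_{n\ge1}\frac{\rho^n}{n}\Big(\frac1{n+1}-\frac1{2^n}\Big)\ge0 .$$
This proves the first inequality, which implies $\lambda(\rho)\ge1/(e\rho)$. The last inequality holds because $K\rho(1-\rho)^{K-1}$ is a binomial probability. ∎

*Proof of the upper bound in Theorem 7.* Fix $A\ni i$ and let $K=|A|$. Let $r_1\le\dots\le r_{K-1}$ be the propensities in $A\setminus\{i\}$, and put $r_0=0$. Choose $m\in[K]$ to maximize $m\prod_{j<m}(1-r_j)$, and call the maximum $\Lambda_A$. Then $1\le\Lambda_A\le\Lambda(\mathbf p)$.

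Comparing $m$ with its neighbours gives $r_{m-1}\le1/m$, and also $r_m\ge1/(m+1)$ if $m<K$. Put
$$\rho=\max\Big(r_{m-1},\frac1{m+1}\Big),\qquad z=1-\rho .$$
Then $\rho\le1/2$ and $\frac1{m+1}\le\rho\le\frac1m$. Moreover, $r_j\le\rho$ for $j<m$, and $r_j\ge\rho$ for $j\ge m$.

For $1\le j<m$, write $1-r_j=z^{\theta_j}$ with $\theta_j\in(0,1]$. Let $d=\sum_{j=1}^{m-1}(1-\theta_j)$ and $s=K-d\ge1$. By Lemma 13,
$$\Lambda_A=mz^{m-1-d}=\lambda(\rho)\,z^{-d}.$$

For $u\in[0,1]$, the factor $\max(u,1-r_j)$ is at most $\max(u,z)^{\theta_j}$ if $j<m$, and at most $\max(u,z)$ if $j\ge m$. These exponents sum to $s-1$, so (7) yields
$$K\,\mathbb E_A[U_i(Y)]\le K\Big(z^s+\frac{1-z^s}{s}\Big)=1+(K-1)z^s+d\,\frac{1-z^s}{s}.$$

We have $(K-1)z^s=z^{2-d}(K-1)z^{K-2}\le z^2\Lambda_A$. Bernoulli's inequality gives $(1-z^s)/s\le\rho$. Since $z^{-d}\ge e^{\rho d}$, Lemma 13 gives $(1-z^2)\Lambda_A\ge2e^{\rho d-1}$. Together,
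$$K\,\mathbb E_A[U_i(Y)]\le\Lambda_A+1+\rho d-2e^{\rho d-1}\le\Lambda_A+1-\ln2,$$
because $1+x-2e^{x-1}$ has maximum value $1-\ln2$. ∎

### A.2 The Second-Order Term

*Proof of Theorem 11.* Write $L=\ln(1/p)$, $\lambda=\lambda(p)$ and $\beta_K(m)=\binom Kmp^mq^{K-m}$. Throughout, $p$ is sufficiently small. We use Lemma 9 with $B=0$.

*Upper bound.* Fix $\gamma\in(1,e)$ and put $m_0=\lceil\gamma L\rceil$. Let $W(1)=1/p$, let $W(m)=\lambda/2$ for $m\ge m_0$, and let $W$ vanish otherwise. Then
$$F_W(K)=Kq^{K-1}+\tfrac\lambda2\,\mathbb P\{N_K\ge m_0\}.$$

We first show that $F_W\ge1$. Let $K'=\lfloor L/p\rfloor$. The sequence $Kq^{K-1}$ is log-concave. It equals $1$ at $K=1$ and $(1+o(1))L$ at $K=K'$, so it is at least one in between. For $K\ge K'$, Stirling's formula gives
$$\mathbb P\{N_K\ge m_0\}\ge\beta_{K'}(m_0)=(1+o(1))\frac{e^{-L}L^{m_0}}{m_0!}=p\,e^{(\gamma-\gamma\ln\gamma+o(1))L}.$$
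Since $\gamma-\gamma\ln\gamma>0$ and $\lambda\ge1/(ep)$, the second term of $F_W$ then exceeds one.

Next we bound $F_W$ from above. For $K>4/p$, we have $Kq^{K-1}\le4e^{-4}/(pq)\le\lambda/2$, so $F_W(K)\le\lambda$. For $K\le4/p$, a union bound gives $\mathbb P\{N_K\ge m_0\}\le4^{m_0}/m_0!$. Hence
$$\bar\kappa_0(p)-\lambda\le\lambda\,4^{m_0}/m_0!=e^{-(\gamma+o(1))L\ln L}.$$

*Lower bound.* Let $W\ge0$ satisfy (8) with $C=\lambda+\eta$. We may assume $\eta\le\lambda$. Fix $\varepsilon\in(0,1)$ and put
$$K_0=\lfloor1/p\rfloor,\quad K_1=\lceil(1+\varepsilon)L/p\rceil,\quad K_2=\lceil eK_1\rceil,\quad m_1=\lceil e(1+\varepsilon)L\rceil .$$
We have $pW(1)=F_W(1)\ge1$, and $K_0q^{K_0-1}=\lambda$ by Lemma 13. Thus $F_W(K_0)\le\lambda+\eta$ implies
$$pW(1)\le2,\qquad\sum_{m\ge2}W(m)\beta_{K_0}(m)\le\eta .$$
We split the sum $F_W(K_1)=\sum_mW(m)\beta_{K_1}(m)\ge1$ into three parts.

- The term $m=1$ is at most $2K_1q^{K_1-1}=O(Lp^\varepsilon)$.
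- For $2\le m\le m_1$, we have $\beta_{K_1}(m)/\beta_{K_0}(m)\le\big(K_1/(K_0-m_1)\big)^m\le(3L)^{m_1}$. These terms contribute at most $\eta\,(3L)^{m_1}$.
- For $m_1<m\le K_1$, we have $\beta_{K_1}(m)/\beta_{K_2}(m)\le e^{-m_1}q^{K_1-K_2}=O(p^{1+\varepsilon})$. Since $F_W(K_2)\le2/p$, these terms contribute $O(p^\varepsilon)$.

The first and third parts tend to zero, so
$$\eta\ge\tfrac12(3L)^{-m_1}=e^{-(e(1+\varepsilon)+o(1))L\ln L}.$$
Letting $\gamma\to e$ and $\varepsilon\to0$ proves the theorem. ∎

### A.3 The Trade-Off with Negative Weights

Besides the three-lines theorem and Montel's theorem, we use two classical facts.

- **Bernstein's inequality** (Boas, 1954, Chapter 11). If an entire function of exponential type at most one has modulus at most one on $\mathbb R$, then so do all its derivatives.
- **A Laguerre bound** (DLMF, 18.14.8). For $\alpha\ge0$ and $x\ge0$, we have $|L_m^{(\alpha)}(x)|\le L_m^{(\alpha)}(0)\,e^{x/2}$.

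*Proof of Theorem 12. Lower bound.* Let $W$ satisfy (8), and put $\xi=1/(pC)$. We must show that $\xi\le(2+o(1))\ln B$, so we may assume $\xi\ge\ln B$. Define
$$\Phi(x)=e^{-x}\sum_{m\ge0}W(m)\frac{x^m}{m!}.$$
If $x\ge0$ and $K$ is Poisson with mean $x/p$, then $N_K$ is Poisson with mean $x$. By (8), $\mathbb E|W(N_K)|\le C+2B/p$. Hence $\Phi$ is entire, $0\le\Phi\le C$ on $[0,\infty)$, and for all complex $x$,
$$|\Phi(x)|\le(C+2B/p)\,e^{|x|-\operatorname{Re}x}.$$
Also $\Phi'(0)=W(1)\ge1/p$.

Put $G(s)=2\Phi(s^2)/C-1$ and $D=3+4B\xi$. Then
$$|G|\le1\text{ on }\mathbb R,\qquad|G(s)|\le De^{2(\operatorname{Im}s)^2},\qquad G''(0)\ge4\xi .$$
Let $h=\sqrt{(\ln D)/2}$. On the strip $|\operatorname{Im}s|\le h$ we have $|G|\le e^{4h^2}$. The three-lines theorem, applied to each half of the strip, improves this to $|G(s)|\le e^{4h|\operatorname{Im}s|}$.

Thus $s\mapsto G(s/(4h))$ is bounded by $e^{|\operatorname{Im}s|}$ on $|\operatorname{Im}s|\le4h^2$, and $h\to\infty$. By Montel's theorem, any sequence of these functions has a locally uniformly convergent subsequence. Its limit is entire and bounded by $e^{|\operatorname{Im}s|}$. By Bernstein's inequality, the second derivative of the limit at zero has modulus at most one. Therefore
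$$4\xi\le G''(0)\le(1+o(1))\,16h^2=(8+o(1))\ln(3+4B\xi).$$
Since $\ln\xi=o(\xi)$, it follows that $\xi\le(2+o(1))\ln B$.

*Upper bound.* With $(c)_j$ the rising factorial, let
$$P_m^{c}(x)=\sum_{j=0}^m\binom mj\frac{(-x)^j}{(c)_j}=\frac{L_m^{(c-1)}(x)}{L_m^{(c-1)}(0)}.$$
Since $\mathbb E\binom{N_K}{j}=p^j\binom Kj$, we have $\mathbb E[P^c_{N_K}(x/p)]=P_K^c(x)$. Fix $\varepsilon\in(0,1/5)$, put $\sigma=\sqrt{2p\ln B}\to0$, and define
$$V(m)=\frac1{\varepsilon\sigma}\int_{(1-\varepsilon)\sigma}^{\sigma}\Big(1-P_m^{1/2}(s^2/p)\Big)ds .$$
Then $V(0)=0$. Because $(3/2)_j=(2j+1)(1/2)_j$, the function $sP_m^{3/2}(s^2/p)$ is an antiderivative of $P_m^{1/2}(s^2/p)$. The Laguerre bound therefore gives
$$|V(m)|\le1+\frac2\varepsilon\,e^{\sigma^2/(2p)}=1+\frac{2B}{\varepsilon}.\tag{9}$$

The mean $F_V(K)$ is the average of $1-P_K^{1/2}(s^2)$ over the same interval. The function $\varphi(s)=e^{-s^2/2}P_K^{1/2}(s^2)$ is a multiple of the Hermite function of order $2K$. With $\nu=\sqrt{4K+1}$, it satisfies
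$$\varphi''+\nu^2\varphi=s^2\varphi,\qquad\varphi(0)=1,\qquad\varphi'(0)=0 .$$
Consequently,
$$\varphi(s)=\cos(\nu s)+\frac1\nu\int_0^s\sin\big(\nu(s-t)\big)\,t^2\varphi(t)\,dt .$$
On $[0,1]$ this gives first $|\varphi|\le3/2$, and then $|\varphi(s)-\cos(\nu s)|\le s^3/2$. Hence, uniformly in $K$,
$$|F_V(K)-\Psi(\nu\sigma)|\le\frac{\sigma^2}2+O(\sigma^3),\qquad\text{where }\ \Psi(x)=\frac1\varepsilon\int_{1-\varepsilon}^1\big(1-\cos(xu)\big)du .$$

The function $\Psi$ is continuous and at most $2$. It is positive on $(0,\infty)$, increases from $0$ on $[0,\pi]$, and tends to $1$ at infinity. For $K\ge1$ we have $\nu\ge\sqrt5$, so for small $\sigma$,
$$\Psi(\nu\sigma)\ge\Psi(\sqrt5\,\sigma)\ge\big(\tfrac52(1-\varepsilon)^2-o(1)\big)\sigma^2 .$$
It follows that, for small $\sigma$ and all $K\ge1$,
$$(2-5\varepsilon)\sigma^2\le F_V(K)\le2+o(1).$$

Set $W=V/\big((2-5\varepsilon)\sigma^2\big)$. By (9) and $\sigma^2=2p\ln B$, we have $|W|\le B/p$ once $B$ is large. Thus $W$ satisfies (8) with
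$$C=\frac{2+o(1)}{2-5\varepsilon}\cdot\frac1{2p\ln B}.$$
Letting $\varepsilon\to0$ completes the proof. ∎
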